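\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling for Adversarial Prediction\\ with an Arbitrary Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling draws its samples without looking at the loss function. We compare its adversarial regret with the minimax regret of a learner that knows both the loss and the horizon $T$. For bit prediction we prove that the ratio is $O(\log\log T)$, uniformly over all losses, bounded or not. The best previous bound was $O(\log T)$. We also prove that every loss-independent forecaster has ratio $\Omega(\log\log T)$, so Thompson sampling is optimal among such forecasters.

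A third symbol changes the answer. We give a loss with minimax regret $O(\sqrt T)$ on which Thompson sampling has regret $\Omega(\sqrt T\log T)$, and we show that every loss-independent forecaster has ratio $\Omega(\log T/(\log\log T)^2)$.
\end{abstract}

\section{Introduction}

In online prediction a learner acts repeatedly before seeing the next symbol of an arbitrary sequence. Its regret is the amount by which its total loss exceeds that of the best fixed action. The case of bits goes back to Cover \cite{Cover}, and the usual algorithms are tuned to the loss at hand (see \cite{CL}).

Thompson sampling \cite{Thompson} needs no tuning. It draws a distribution for the next symbol from a posterior and takes the best action for that distribution. Lewi, Kaplan and Mansour \cite{LKM} analyzed it on adversarial bit sequences, when a false positive costs $q$ and a false negative costs $1-q$. They found the sequences of largest regret and proved the bound $O(\sqrt{q(1-q)T})$, which is the minimax order for each fixed $q$. The samples do not depend on $q$, so one stream of samples serves this whole family of losses.

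For other losses the minimax regret can be logarithmic, almost linear, or in between, and one may ask whether the same samples always attain it. The strongest result so far is due to Frongillo, Luo, Mehta and Schneider \cite{FLMS}. Their algorithm is Thompson sampling with a uniform prior on $K$ symbols, and they show that it is within a factor $O(K\log T)$ of the minimax regret for every proper loss. They remove the logarithm for several families of losses and leave two questions open. The first is whether this algorithm has the minimax dependence on $T$ for every loss; no counterexample was known, even for bits. The second is whether any loss-independent algorithm attains the minimax regret for every loss.

We answer both questions in the negative, and for bits we find the exact order of the gap. For every loss on bits, the regret of Thompson sampling is at most $O(\log\log T)$ times the minimax regret, with an absolute constant (Theorem~\ref{thm:upper}). Conversely, for every loss-independent forecaster there is a bounded loss on which it is worse than minimax by a factor $\Omega(\log\log T)$ (Theorem~\ref{thm:lower}). This holds at every horizon if the loss may depend on the horizon, and at infinitely many horizons for one fixed loss.

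We then turn to $K\ge3$ symbols, where the gap is exponentially larger. The factor $\log T$ of \cite{FLMS} is tight for Thompson sampling, on one explicit loss and for all large $T$ (Theorem~\ref{thm:ts3}). Moreover, every loss-independent forecaster loses a factor $\Omega(\log T/(\log\log T)^2)$ on some bounded loss (Theorem~\ref{thm:all3}). Thus, for each fixed alphabet, we determine the worst ratio of Thompson sampling up to a constant. It is the best possible for bits, and within $O((\log\log T)^2)$ of the best possible otherwise. We do not close this last gap, and we do not study the dependence on $K$.

\subsection{Other related work}

Forecasting for an unknown loss is called U-calibration \cite{KLST}. The optimal regret over the class of bounded losses is $\Theta(\sqrt{KT})$ \cite{LSS}. A forecaster that also has logarithmic regret on smooth losses was given in \cite{FLMS0}. Dewasurendra \cite{Dew} obtained both optimal rates by sampling from a Dirichlet distribution. The potential in our Section~\ref{sec:path} is the binary case of the Dirichlet potential of \cite{Dew}, written as a stopping time. The identity we derive from it is a summed form of the Swapping Lemma of \cite{LKM}.

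For bits, \cite{FLMS} prove the refined bound $O(\log T+\sum_{t\le T}L(t)/t)$ when the curvature of the loss is bounded near $0$ and $1$. Here $L(t)$ is the largest regret that a known i.i.d.\ source forces in $t$ rounds. They also use mixtures of i.i.d.\ sources, an idea that goes back to \cite{TW}, to get matching lower bounds for particular losses. Our Lemma~\ref{lem:minimax} uses such mixtures as well. What it adds is one inequality that holds for every loss, location and scale, including at the boundary.

Our other tools are standard: the representation of a binary loss as a mixture of threshold losses \cite{Schervish}, the two-point testing method (see \cite{Tsy}), defensive forecasting with a separate learning rate for each expert \cite{CV}, and exponential weights for mixable losses \cite{Vovk}.

\section{Model}

Let $\mathcal Y$ be an alphabet of $K$ symbols. A \emph{loss} is a function $\ell:\mathcal A\times\mathcal Y\to[0,\infty]$, where $\mathcal A$ is a set of actions. For a distribution $p$ on $\mathcal Y$, let
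\[
H(p)=\min_{a\in\mathcal A}\E_{y\sim p}\ell(a,y),
\]
with $0\cdot\infty=0$. We assume that $H$ is finite and continuous,\footnote{For bits, continuity only excludes losses on which no algorithm has sublinear regret. If $H$ jumps at the distribution concentrated on $0$, then every action with a finite loss on $1$ pays at least that jump above the optimum on $0$.} and that the loss comes with a measurable choice $a(p)$ of a minimizer, the \emph{best response}. The function $(p,y)\mapsto\ell(a(p),y)$ is the \emph{proper loss} associated with $\ell$.

In round $t=1,\dots,T$ an algorithm $A$ picks a random action $a_t$ and then sees a symbol $\gamma_t$. For a fixed sequence $\Gamma=(\gamma_1,\dots,\gamma_T)$ with empirical distribution $\bar p$, define
\[
Regret_A^\ell(\Gamma)=\sum_{t=1}^T\E\ell(a_t,\gamma_t)-TH(\bar p),\qquad
R_T(A,\ell)=\max_{\Gamma\in\mathcal Y^T}Regret_A^\ell(\Gamma).
\]
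The \emph{minimax regret} is $V_T(\ell)=\inf_AR_T(A,\ell)$, where $A$ may know $\ell$ and $T$. By the minimax theorem it depends only on $H$, so it is the same for $\ell$ and for its proper loss.

A \emph{forecaster} is an algorithm that outputs a random distribution $x_t$ without knowing $\ell$, and is charged for the action $a(x_t)$. It may know $T$. We study the ratio $R_T(A,\ell)/V_T(\ell)$ for forecasters $A$.

For bits we identify a distribution with the probability of $1$. The \emph{threshold loss} $\ell^q$ of \cite{LKM} has actions $0$ and $1$, with $\ell^q(1,0)=q$, $\ell^q(0,1)=1-q$ and $\ell^q(y,y)=0$. Its function $H$ is
\[
H_q(p)=\min\{q(1-p),(1-q)p\}=q(1-p)-(q-p)_+ .
\]
Subtracting $\min_a\ell(a,y)$ from $\ell(\cdot,y)$ changes no regret, so we may assume $H(0)=H(1)=0$.

\begin{fact}[\cite{Schervish}]\label{fact:mix}
For such a loss on bits, let $\mu=-H''$, a nonnegative measure on $(0,1)$. Then $\int q(1-q)\,\mu(dq)<\infty$ and $H(p)=\int H_q(p)\,\mu(dq)$. If $x\in(0,1)$ is not an atom of $\mu$, then $\ell(a(x),y)=\int\ell^q(\I\{x>q\},y)\,\mu(dq)$.
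\end{fact}

\subsection{Distributions}

We write $\beta(a,b)$, $Bin(n,q)$ and $Ber(q)$ for the Beta, Binomial and Bernoulli distributions, and $b_{n,k}(q)=\binom nkq^k(1-q)^{n-k}$.

\begin{fact}\label{fact:beta}
If $x\sim\beta(o+1,z+1)$ for integers $o,z\ge0$, then $\Pr(x\le q)=\Pr(Bin(o+z+1,q)\ge o+1)$.
\end{fact}

\begin{fact}\label{fact:gamma}
Let $G_y$, $y\in\mathcal Y$, be independent Gamma variables with shapes $n_y$ and scale $1$, and let $G$ be their sum. Then $(G_y/G)_y$ is Dirichlet with parameters $(n_y)_y$ and is independent of $G$.
\end{fact}

\begin{fact}[{\cite[Chapter 2]{Tsy}}]\label{fact:test}
The two error probabilities of any test between distributions $P$ and $Q$ on a finite set sum to at least $1-TV(P,Q)$. Moreover, $TV(P,Q)^2\le KL(P\|Q)/2$ and $TV(P,Q)^2\le1-\mathrm{aff}(P,Q)^2$. The affinity $\mathrm{aff}(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$ is multiplicative over products.
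\end{fact}

\subsection{Notations}

For a bit sequence, $O_t$ and $Z_t$ count the ones and zeros among its first $t$ bits. We write $x_+=\max\{x,0\}$, and $\delta_x$ for the point mass at $x$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Thompson sampling for a general loss}

Algorithm~\ref{alg}, denoted $TS$, starts from the uniform prior. For bits it draws $x_t\sim\beta(O_{t-1}+1,Z_{t-1}+1)$, and with the loss $\ell^q$ it is the algorithm $TS(q)$ of \cite{LKM}.

\begin{algorithm}[h]
\caption{Thompson sampling with a uniform prior}\label{alg}
Set $n_y=1$ for every $y\in\mathcal Y$\;
\For{$t=1,\dots,T$}{
Draw $x_t$ from the Dirichlet distribution with parameters $(n_y)_y$\;
Play the best response $a(x_t)$\;
Observe $\gamma_t$ and increase $n_{\gamma_t}$ by one\;
}
\end{algorithm}

The bound that we improve is the following.

\begin{fact}[{\cite[Theorem 1.8]{FLMS}}]\label{fact:flms}
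For $T\ge K$ and every loss, $R_T(TS,\ell)=O(K\log T)\cdot V_T(\ell)$.
\end{fact}

Section~\ref{sec:path} writes the regret on bits as a sum along the path of counts. Section~\ref{sec:bits} uses this to settle the case of bits, and Section~\ref{sec:general} treats larger alphabets. Every sketched proof is given in full in the appendices.

\section{Path Lemma}\label{sec:path}

Fix a loss on bits with measure $\mu$. For $0\le k<t$, define the \emph{toll}
\[
P_t(k)=\int q(1-q)\,b_{t-1,k}(q)\,\mu(dq).
\]
Up to a potential difference, $TS$ pays this toll whenever it enters round $t$ having seen $k$ ones, whichever bit comes next.

\begin{lemma}[Path Lemma]\label{lem:path}
There is a function $\Lambda\ge0$, depending only on the loss, such that for every $\Gamma\in\{0,1\}^T$,
\[
Regret_{TS}^\ell(\Gamma)=\sum_{t=1}^TP_t(O_{t-1})-\Lambda(O_T,Z_T).
\]
\end{lemma}

\begin{proof}
Consider first $\ell^q$. Toss a $Ber(q)$ coin until it has shown $o$ ones or $z$ zeros, making no toss if $oz=0$. Let $U_1$ and $U_0$ be the numbers of ones and zeros tossed. By Wald's identity we may define
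\[
\Phi_q(o,z)=(1-q)\E U_1=q\E U_0\le\min\{(1-q)o,\,qz\}.
\]
Raising $o$ by one raises $U_1$ by one if $o+1$ ones precede the $z$th zero, and otherwise leaves it unchanged. With $n=o+z$, this gives
\[
\Phi_q(o+1,z)-\Phi_q(o,z)=(1-q)\Pr(Bin(n,q)\ge o+1).
\]
Suppose that $TS$ has seen $o$ ones and $z$ zeros and that the next bit is $1$. By Fact~\ref{fact:beta}, and conditioning on the first $n$ trials, its expected loss is
\[
(1-q)\Pr(Bin(n+1,q)\ge o+1)=\Phi_q(o+1,z)-\Phi_q(o,z)+q(1-q)b_{n,o}(q).
\]
By symmetry, if the next bit is $0$, its expected loss is $\Phi_q(o,z+1)-\Phi_q(o,z)+q(1-q)b_{n,o}(q)$. Summing over the rounds proves the claim for $\ell^q$, with $\Lambda=TH_q(O_T/T)-\Phi_q(O_T,Z_T)\ge0$.

For a general loss, integrate against $\mu$. Fact~\ref{fact:mix} applies because $x_t$ has a density.
\end{proof}

\begin{remark}
Lemma~\ref{lem:binom} in Appendix~\ref{app:binom} gives $b_{t-1,k}(q)\le8/\sqrt{q(1-q)t}$. Hence $R_T(TS,\ell^q)\le16\sqrt{q(1-q)T}$, which recovers the regret bound of \cite{LKM}.
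\end{remark}

\section{Regret characterization for bits}\label{sec:bits}

\subsection{Upper bound}

A bound $tP_t(k)=O(V_T)$ on each toll would give the ratio $O(\log T)$. We gain because a large toll at time $t$ lets the adversary hurt \emph{every} algorithm at all time scales between $t$ and $T$.

\begin{lemma}\label{lem:minimax}
For every loss on bits and all integers $0\le k<t\le T$,
\[
V_T(\ell)\ge2^{-14}\,tP_t(k)\,\bigl(2+\ln(T/t)\bigr).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
The quantity $tP_t(k)$ is an average of the curvature of the loss over the biases that $t$ samples cannot tell apart from $k/t$. The adversary draws a bias from this region and plays i.i.d.\ bits. In each round $s$ between $t$ and $T$, the remaining uncertainty about the bias costs any learner about $tP_t(k)/s$. Drawing the bias in the coordinate $\arcsin\sqrt q$ makes the estimate uniform up to the boundary. See Appendix~\ref{app:minimax}.
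\end{proof}

\begin{theorem}\label{thm:upper}
For every loss on bits and every $T\ge1$,
\[
R_T(TS,\ell)\le2^{14}\ln(2+\ln T)\cdot V_T(\ell).
\]
\end{theorem}

\begin{proof}
Let $f(t)=1/(t(2+\ln(T/t)))$. By Lemmas~\ref{lem:path} and~\ref{lem:minimax}, the regret is at most $2^{14}V_T(\ell)\sum_{t\le T}f(t)$. Since $f$ decreases on $[1,T]$,
\[
\sum_{t=1}^Tf(t)\le f(1)+\int_1^Tf(t)\,dt\le\frac12+\ln\frac{2+\ln T}2\le\ln(2+\ln T).\qedhere
\]
\end{proof}

\begin{remark}
Applying Lemma~\ref{lem:minimax} with horizon $t$ gives $R_T(TS,\ell)\le2^{13}\sum_{t\le T}V_t(\ell)/t$. So $TS$ inherits, up to a constant depending on $\alpha$, any bound of order $T^\alpha$ on the minimax regret, for $\alpha>0$. No regularity of the loss is needed.
\end{remark}

\subsection{Lower bound}

We use losses whose curvature has a mild peak at a point $\theta$ that the forecaster does not know. Call $m:[1,\infty)\to(0,\infty)$ a \emph{profile} if $m(t)$ is nondecreasing and $m(t)t^{-1/4}$ is nonincreasing. For $\theta\in[\frac14,\frac34]$, let $g(q)=m(|q-\theta|^{-2})$, and define a loss with actions $x\in[0,1]$ by
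\[
\ell_\theta(x,0)=\int_0^xq\,g(q)\,dq,\qquad\ell_\theta(x,1)=\int_x^1(1-q)g(q)\,dq .
\]
Since $0<g(q)\le m(1)|q-\theta|^{-1/2}$, this loss is bounded and continuous, and the unique best response to $p$ is $p$. Put
\[
W_T=\sup_{1\le t\le T}m(t)\bigl(4+\ln(T/t)\bigr),\qquad M_T=\sum_{t=1}^T\frac{m(t)}t\ge\int_1^T\frac{m(t)}t\,dt,
\]
where the supremum is over real $t$. The next two lemmas, proved in Appendix~\ref{app:lower}, say that a learner who knows $\theta$ pays $O(W_T)$, while a forecaster pays $\Omega(M_T)$.

\begin{lemma}\label{lem:known}
For every profile, $\theta\in[\frac14,\frac34]$ and $T\ge16$, we have $V_T(\ell_\theta)\le5W_T$.
\end{lemma}

\begin{lemma}\label{lem:unknown}
For every profile, forecaster $A$ and horizon $T$, there is a function $Y_T:[\frac14,\frac34]\to[0,1]$ with average at least $\frac12$ such that $R_T(A,\ell_\theta)\ge M_TY_T(\theta)/1152$ for all $\theta$.
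\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every forecaster $A$ on bits:
\begin{enumerate}
\item For every $T\ge16$, some bounded loss $\ell$ satisfies $R_T(A,\ell)\ge c\ln\ln T\cdot V_T(\ell)>0$.
\item Some fixed bounded loss satisfies this inequality for infinitely many $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $V_T(\ell_\theta)>0$ by Lemma~\ref{lem:minimax}. Both functions $m$ below are continuous, with $0\le d\ln m/d\ln t\le\frac14$ on each piece, so they are profiles.

For the first part, take $m(t)=1/(4+(\ln(T/t))_+)$. Then $W_T=1$ and $M_T\ge\ln(1+\frac14\ln T)$. Choose $\theta$ with $Y_T(\theta)\ge\frac12$ and apply the two lemmas.

For the second part, let $T_i=2^{2^i}$, let $m=1$ on $[1,T_0]$, and for $i\ge1$ let
\[
m(t)=\frac{C_i}{4+\ln(T_i/t)}\quad\text{on }[T_{i-1},T_i],\qquad C_i=m(T_{i-1})\bigl(4+\tfrac12\ln T_i\bigr).
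\]
For $t\le T_{i-1}$ we have $m(t)(4+\ln(T_i/t))\le m(T_{i-1})(4+\ln T_i)\le2C_i$. Hence $W_{T_i}\le2C_i$. Integrating over $[T_{i-1},T_i]$ gives $M_{T_i}\ge C_i\ln(1+\frac18\ln T_i)$. By the reverse Fatou lemma, $\limsup_iY_{T_i}$ has average at least $\frac12$. So some $\theta$ has $Y_{T_i}(\theta)\ge\frac13$ for infinitely many $i$, and $\ell_\theta$ is the required loss.
\end{proof}

\section{Regret characterization for a general alphabet}\label{sec:general}

Let $K\ge3$. Call two of the symbols $0$ and $1$, call the others \emph{blanks}, and let $*$ denote one blank. To see what blanks change, consider the sequence $(01)^r$, which is a worst case for bits when $q=\frac12$ \cite{LKM}. Along it the posterior stays centered near one point. If many blanks come first, the posterior is just as undecided between $0$ and $1$, but the probability it gives to a non-blank passes through about $\log r$ scales. A loss can charge for the indecision separately at each scale.

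\subsection{Worst-case regret of Thompson sampling}

An action of the \emph{stake loss} is a pair $(i,\kappa)\in\{0,1\}\times[1,\infty]$, and
\[
\ell((i,\kappa),y)=\kappa\,\I\{y=i\}+1/\kappa .
\]
The best response to $p$ takes the less likely bit $i$ and $\kappa=p_i^{-1/2}$, so $H(p)=2\sqrt{\min\{p_0,p_1\}}$. A related function, $(\min_yp_y)^{1/K}$, is used in \cite[Theorem 1.9]{FLMS} to show that $TS$ can lose a factor $K$.

\begin{theorem}\label{thm:ts3}
For $K\ge3$, the stake loss has $V_T(\ell)=O(\sqrt T)$ and $R_T(TS,\ell)\ge\frac18\sqrt T\ln T-O(\sqrt T)$.
\end{theorem}

\begin{proof}[Proof Sketch]
On the sequence $*^{T-2r}(01)^r$ with $r=\lfloor\sqrt T\rfloor$, the $j$th pair adds about $\sqrt T/j$ to the regret of $TS$. A learner who knows the loss can instead choose $i$ and $\kappa$ with two separate bit predictors. See Appendix~\ref{app:stake}.
\end{proof}

Together with Fact~\ref{fact:flms}, this shows that the worst ratio of $TS$ has order $\log T$ for every fixed $K\ge3$.

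\subsection{Lower bound for every forecaster}

A \emph{menu loss} is given by a finite set $S\subset[0,1]$, a fee $\tau>0$ and a parameter $\eps\in(0,\frac12]$. An action is a probability distribution $\alpha$ on $J=[\min S,\max S]$. Let $\bar\alpha$ be its mean and $v_\alpha$ its variance. The loss is
\[
\ell(\alpha,y)=\tau\,\alpha(J\setminus S)+
\begin{cases}(\bar\alpha-y)^2+(1-\eps)v_\alpha&y\in\{0,1\},\\0&y\text{ a blank.}\end{cases}
\]
This is a smoothed squared loss in which predictions outside the menu $S$ cost a fee in every round. When bits are rare the fee is not worth paying, and the learner must choose among menu points. When bits are frequent it can pay to avoid the choice.

\begin{lemma}\label{lem:menu}
Suppose that $T\ge3$, $|J|\le T^{-1/4}$ and $1/T\le\tau\le T^{-1/2}$. Then the menu loss has
\[
V_T(\ell)=O\bigl(\ln T+\eps^{-1}\ln(2|S|\,\tau T\ln T)\bigr).
\]
\end{lemma}

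\begin{theorem}\label{thm:all3}
For $K\ge3$, every sufficiently large $T$ and every forecaster $A$, there is a bounded loss with
\[
V_T(\ell)=O(\ln T\,\ln\ln T)\qquad\text{and}\qquad R_T(A,\ell)=\Omega\left(\frac{\ln^2T}{\ln\ln T}\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We split time into about $\ln T/\ln\ln T$ blocks, in which bits become more and more frequent. Each block poses a choice between two menu points, and the next pair of points lies beside the correct one. The menu therefore reveals the correct choices, while the data of a block are too few to do so. With $\eps=1/\ln T$, a forecaster loses $\Omega(\ln T)$ in each block. Appendix~\ref{app:menu} proves the lemma and the theorem.
\end{proof}

\appendix

\section{Binomial bounds}\label{app:binom}

Stirling's formula gives, for $0<k<n$ (see \cite[Chapter 10]{MS}),
\begin{equation}\label{eq:stirling}
\max_qb_{n,k}(q)=b_{n,k}(k/n)\le\sqrt{\frac n{2\pi k(n-k)}}.
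\end{equation}
By convexity, $\sum_{0<k<n}(k(n-k))^{-1/2}\le\int_0^n(x(n-x))^{-1/2}dx=\pi$. Therefore
\begin{equation}\label{eq:shtarkov}
\sum_{k=0}^n\max_qb_{n,k}(q)\le2+\sqrt{\pi n/2}\le3\sqrt{n+1}.
\end{equation}

\begin{lemma}\label{lem:binom}
For $0\le k<t$ there is $\psi\in[0,\frac\pi2]$ such that, for every $q=\sin^2\phi$ with $\phi\in(0,\frac\pi2)$,
\[
b_{t-1,k}(q)\le\frac{8e^{-\sqrt t|\phi-\psi|}}{1+\sqrt{tq(1-q)}}.
\]
\end{lemma}

\begin{proof}
For $t=1$ take $\psi=\pi/4$, which makes the right side larger than $1$. Otherwise let $n=t-1\ge t/2$, $p=k/n=\sin^2\psi$ and $z=\sqrt t|\phi-\psi|$. By \eqref{eq:stirling},
\[
b_{n,k}(p)\le\min\bigl\{1,(tp(1-p))^{-1/2}\bigr\}\le\frac2{1+\sqrt{tp(1-p)}}\le\frac{2(1+z)}{1+\sqrt{tq(1-q)}}.
\]
The last step holds because $\sqrt{q(1-q)}=\frac12\sin2\phi$ is $1$-Lipschitz in $\phi$. By the weighted AM--GM inequality (an equality if $p\in\{0,1\}$),
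\[
\frac{b_{n,k}(q)}{b_{n,k}(p)}\le\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr)^{2n}=\cos^{2n}(\phi-\psi)\le e^{-n(\phi-\psi)^2}\le e^{-z^2/2}.
\]
Finally, $(1+z)e^{z-z^2/2}$ is largest at $z=\sqrt2$, where it is less than $4$.
\end{proof}

\section{Proof of the minimax bound (Lemma~\ref{lem:minimax})}\label{app:minimax}

Take $\psi$ from Lemma~\ref{lem:binom}. Draw a real number $\Xi$ with density $\rho(\phi)=\frac12\sqrt t\,e^{-\sqrt t|\phi-\psi|}$. This density changes by a factor of at most $e$ over any distance up to $t^{-1/2}$. Let $\theta=\sin^2\Xi$, and given $\theta$ let the bits be i.i.d.\ $Ber(\theta)$. Put $p_s=\Pr(\gamma_s=1\mid\gamma_1,\dots,\gamma_{s-1})$.

Every algorithm has expected loss at least $\E H(p_s)$ in round $s$. By Fact~\ref{fact:mix},
\begin{equation}\label{eq:bayes}
V_T(\ell)\ge\int\bigl(B_1(q)+B_2(q)\bigr)\,\mu(dq),
\end{equation}
where
\[
B_1(q)=\sum_{s=1}^T\E\bigl[H_q(p_s)-H_q(\theta)\bigr],\qquad B_2(q)=T\E\bigl[H_q(\theta)-H_q(O_T/T)\bigr].
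\]
The prediction $\I\{p_s>q\}$ has expected threshold loss $\E H_q(p_s)$. Given $\theta$, the expected losses of the two predictions differ by $|\theta-q|$. Hence
\begin{equation}\label{eq:B1}
B_1(q)=\sum_{s=1}^T\E\Bigl[|\theta-q|\cdot\I\bigl\{\I\{p_s>q\}\ne\I\{\theta>q\}\bigr\}\Bigr]\ge0 .
\end{equation}
By Jensen's inequality, every value of $\theta$ contributes nonnegatively to $B_2(q)$.

Fix $q=\sin^2\phi$ with $\phi\in(0,\frac\pi2)$. Let $\sigma=\sqrt{q(1-q)}$ and $r=\min\{\sigma,t^{-1/2}\}$. We claim that
\begin{equation}\label{eq:claim}
B_1(q)+B_2(q)\ge\frac{\sigma\rho(\phi)}{64e}\ln\bigl(1+r\sqrt T\bigr).
\end{equation}

\textbf{Case 1:} $r\sqrt T\ge\frac14$. For $0<u\le r/2$ let $\theta_\pm=\sin^2(\phi\pm u)$. Both angles lie in $(0,\frac\pi2)$, since $\sigma\le\min\{\phi,\frac\pi2-\phi\}$. As $u\le\frac14$,
\[
\pm(\theta_\pm-q)=\sin u\,\sin(2\phi\pm u)\ge\tfrac23u\,(2\sigma-u)\ge u\sigma .
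\]
The affinity of $Ber(\theta_+)$ and $Ber(\theta_-)$ is $\cos2u$. By Fact~\ref{fact:test}, their $n$-fold products have total variation distance at most $(1-\cos^{2n}2u)^{1/2}\le2u\sqrt n$. So if $s-1\le1/(16u^2)$, the probabilities of the error event in \eqref{eq:B1} under $\theta_+$ and under $\theta_-$ sum to at least $\frac12$. The number of such rounds is at least $\min\{T,1/(16u^2)\}\ge T/(1+16Tu^2)$. Pairing $\Xi=\phi+u$ with $\Xi=\phi-u$ gives
\[
B_1(q)\ge\frac{\rho(\phi)}e\int_0^{r/2}\frac{u\sigma}2\cdot\frac T{1+16Tu^2}\,du=\frac{\sigma\rho(\phi)}{64e}\ln(1+4Tr^2).
\]
Since $4Tr^2\ge r\sqrt T$, this proves \eqref{eq:claim}.

\textbf{Case 2:} $r\sqrt T<\frac14$. Since $t\le T$, we have $r=\sigma$. Assume $q\le\frac12$; the other case follows by exchanging the bits and reflecting the angles about $\pi/4$. Then $\phi\le2\sigma<1/(2\sqrt T)$.

The interval $[1/(2\sqrt T),1/\sqrt{2T}]$ has length at least $1/(5\sqrt T)$ and lies within $t^{-1/2}$ of $\phi$. So it contains $\Xi$ with probability at least $\rho(\phi)/(5e\sqrt T)$. On this event $q\le\theta\le1/(2T)$, and
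\[
T\E\bigl[H_q(\theta)-H_q(O_T/T)\mid\theta\bigr]=T\E\bigl[(q-O_T/T)_+\mid\theta\bigr]\ge Tq(1-\theta)^T\ge T\sigma^2/2 .
\]
Thus $B_2(q)\ge\sigma\rho(\phi)\,r\sqrt T/(10e)$, which proves \eqref{eq:claim}.

To finish, let $\lambda=r\sqrt t=\min\{1,\sigma\sqrt t\}$. Lemma~\ref{lem:binom} gives $t\sigma^2b_{t-1,k}(q)\le16\lambda\sigma\rho(\phi)$. By concavity of the logarithm and $1+\sqrt x\ge2x^{1/4}$,
\[
\ln\bigl(1+r\sqrt T\bigr)\ge\lambda\ln\bigl(1+\sqrt{T/t}\bigr)\ge\tfrac\lambda4\bigl(2+\ln(T/t)\bigr).
\]
So the right side of \eqref{eq:claim} is at least $t\,q(1-q)\,b_{t-1,k}(q)\,(2+\ln(T/t))/(4096e)$. Substitute this in \eqref{eq:bayes} and use $4096e<2^{14}$.\qed

\section{Lower bound proofs for bits (Lemmas~\ref{lem:known} and~\ref{lem:unknown})}\label{app:lower}

Let $w(u)=m(u^{-2})$, so that $g(q)=w(|q-\theta|)$. Then $w(u)$ is nonincreasing and $w(u)\sqrt u$ is nondecreasing. We have $\ell_\theta(p,y)-\ell_\theta(x,y)=\int_x^p(q-y)g(q)\,dq$. For $y\sim Ber(p)$, this difference has mean $-D(p,x)$ and its two values are $G(p,x)$ apart, where
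\[
D(p,x)=\int_x^p(p-q)g(q)\,dq\ge0,\qquad G(p,x)=\Bigl|\int_x^pg(q)\,dq\Bigr| .
\]

\begin{proof}[Proof of Lemma~\ref{lem:known}]
Fix $p,x\in[0,1]$ with $x\ne\theta$. Let $d=|p-x|$ and $u=\max\{|p-\theta|,|x-\theta|\}$. Between $x$ and $p$ we have $w(u)\le g(q)\le w(u)\sqrt{u/|q-\theta|}$.

If $x$ and $p$ are on the same side of $\theta$, the integral of $|q-\theta|^{-1/2}$ between them is $2(\sqrt u-\sqrt{u-d})\le2d/\sqrt u$. Otherwise $d\ge u$, and it is at most $4\sqrt u\le4d/\sqrt u$. Hence
\begin{equation}\label{eq:DG}
D(p,x)\ge w(u)d^2/2,\qquad G(p,x)\le4w(u)d .
\end{equation}
Since $w(u)\le g(x)$, we get $G^2\le32g(x)D$. With $\eta(x)=1/(4g(x))$, Hoeffding's lemma gives
\begin{equation}\label{eq:super}
\E_{y\sim Ber(p)}e^{\eta(x)(\ell_\theta(p,y)-\ell_\theta(x,y))}\le e^{-\eta(x)D+\eta(x)^2G^2/8}\le1 .
\end{equation}

Take as experts the points $z_k=\theta+k/\sqrt T$ that lie in $[0,1]$, for nonzero integers $k$. Let $L_k$ be the learner's loss so far minus that of $z_k$, and let
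\[
\Psi=\sum_k\frac{e^{\eta(z_k)L_k}}{4k^2}.
\]
Initially $\Psi\le\pi^2/12<1$. We keep $\Psi\le1$ by the defensive forecasting argument of \cite{CV}. Let $\Psi_y(p)$ be the next value of $\Psi$ if the learner plays $p$ and the bit is $y$. It is continuous in $p$, and $p\Psi_1(p)+(1-p)\Psi_0(p)\le1$ by \eqref{eq:super}. So the closed sets $\{\Psi_0\le1\}\ni0$ and $\{\Psi_1\le1\}\ni1$ cover $[0,1]$. They must intersect, and the learner plays a common point.

At the end, since $T/k^2\in[1,T]$, every expert satisfies
\[
L_k\le4\,m(T/k^2)\ln(4k^2)\le4W_T .
\]
As $T\ge16$, both $z_{\pm1}$ lie in $[0,1]$, so the best action $\bar p=O_T/T$ is within $d\le T^{-1/2}$ of some $z_k$. By \eqref{eq:DG}, the total loss of $z_k$ exceeds that of $\bar p$ by
\[
TD(\bar p,z_k)\le Td\,G(\bar p,z_k)\le4w(T^{-1/2})=4m(T)\le W_T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unknown}]
Let $\Pr_\theta$ refer to i.i.d.\ $Ber(\theta)$ bits. Put $r_t=1/(24\sqrt t)$ and
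\[
Y_T(\theta)=\frac1{M_T}\sum_{t=1}^T\frac{m(t)}t\,{\Pr}_\theta\bigl(|x_t-\theta|\ge r_t\bigr).
\]
Comparing with the fixed action $\theta$ gives $R_T(A,\ell_\theta)\ge\sum_t\E_\theta D(\theta,x_t)$. If $|x_t-\theta|\ge r_t$, then
\[
D(\theta,x_t)\ge\int_0^{r_t}u\,w(u)\,du\ge\frac{r_t^2w(r_t)}2\ge\frac{m(t)}{1152\,t}.
\]
This proves the regret bound.

Now let $\theta$ be uniform on $[\frac14,\frac34]$. Given the history $h\in\{0,1\}^{t-1}$, the law of $x_t$ does not depend on $\theta$. For each value of $x_t$, the set of $\theta$ within $r_t$ of it has prior probability at most $4r_t$. By \eqref{eq:shtarkov},
\[
\Pr\bigl(|x_t-\theta|<r_t\bigr)\le4r_t\sum_h\max_\theta{\Pr}_\theta(h)\le12r_t\sqrt t=\tfrac12 .
\]
So $Y_T$ has average at least $\frac12$.
\end{proof}

\section{Proofs for the stake loss (Theorem~\ref{thm:ts3})}\label{app:stake}

\textbf{The minimax regret.} Consider first the loss $\kappa z+1/\kappa$ on bits $z$, with actions $\kappa\in[1,\infty]$. Before normalization $H(p)=2\sqrt p$, so $\mu(dq)=\frac12q^{-3/2}dq$. Since $0\le b_{t-1,k}\le1$ and $\int_0^1b_{t-1,k}(q)\,dq=1/t$,
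\[
P_t(k)\le\frac12\int_0^1q^{-1/2}b_{t-1,k}(q)\,dq\le\frac12\int_0^{1/t}q^{-1/2}dq=t^{-1/2}.
\]
By Lemma~\ref{lem:path}, $TS$ has regret at most $2\sqrt T$ for this loss.

Now let $k$ be the number of occurrences of the rarer bit in $\Gamma$, so that the benchmark for the stake loss is $2\sqrt{Tk}$. Run $TS(\frac12)$ on the non-blank symbols, and let $i_t$ be the bit that it does not predict. Let $z_t=\I\{\gamma_t=i_t\}$. Then $N=\sum_tz_t$ is its number of errors. By \cite[Section 5.1]{LKM}, $\E N\le k+O(1+\sqrt k)$ on every bit sequence whose rarer bit occurs $k$ times.

Choose $\kappa_t$ by an independent copy of $TS$, run on $z_1,z_2,\dots$ with the loss $\kappa z+1/\kappa$. Conditioning on the sequence $z$ and then applying Jensen's inequality, the expected total loss of the actions $(i_t,\kappa_t)$ is at most
\[
2\sqrt{T\E N}+2\sqrt T\le2\sqrt{Tk}+O(\sqrt T).
\]

\textbf{The regret of $TS$.} Let $T\ge9$, $r=\lfloor\sqrt T\rfloor$ and $\Gamma=*^{T-2r}(01)^r$. Consider a round of the $j$th pair, with symbol $y$, and write the sample as in Fact~\ref{fact:gamma}. The shape of $G_y$ is $j$. The shape of $G_{1-y}$ is $j$ in the first round of the pair and $j+1$ in the second. The shape of $G$ is at least $T-2r+1$, so $\E G^{-1/2}\le(\E G^{-1})^{1/2}\le(T-2r)^{-1/2}$. By the independence in Fact~\ref{fact:gamma}, the expected loss in this round is at least
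\[
\E\Bigl[(G_y/G)^{-1/2}\,\I\{G_y<G_{1-y}\}\Bigr]=\frac{\E\bigl[G_y^{-1/2}\,\I\{G_y<G_{1-y}\}\bigr]}{\E G^{-1/2}}\ge\sqrt{\frac{T-2r}j}\,\Pr(G_y<G_{1-y}).
\]
The inequality uses $\E G_y^{-1/2}\ge j^{-1/2}$, and the fact that $G_y^{-1/2}$ and $\Pr(G_y<G_{1-y}\mid G_y)$ both decrease in $G_y$ and are therefore positively correlated.

By Fact~\ref{fact:beta}, the last probability is $\frac12$ in the first round, and $\frac12+\frac12\binom{2j}j4^{-j}\ge\frac12+\frac1{4\sqrt j}$ in the second. Since $\sqrt{T-2r}\ge\sqrt T-2$,
\[
Regret_{TS}^\ell(\Gamma)\ge(\sqrt T-2)\sum_{j=1}^r\Bigl(\frac1{\sqrt j}+\frac1{4j}\Bigr)-2\sqrt{Tr}\ge\frac18\sqrt T\ln T-O(\sqrt T).\qed
\]

\section{Proofs for the menu loss (Lemma~\ref{lem:menu} and Theorem~\ref{thm:all3})}\label{app:menu}

A distribution $p$ has \emph{rate} $\lambda=p_0+p_1$ and \emph{bias} $\phi=p_1/\lambda$. Up to the term $\lambda\phi(1-\phi)$, which does not depend on the action, the expected loss of $\alpha$ under $p$ is
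\begin{align}
Q_{\lambda,\phi}(\alpha)&=\lambda(\bar\alpha-\phi)^2+\lambda(1-\eps)v_\alpha+\tau\,\alpha(J\setminus S)\label{eq:Q1}\\
&=\lambda\eps(\bar\alpha-\phi)^2+\E_{X\sim\alpha}\bigl[\lambda(1-\eps)(X-\phi)^2+\tau\,\I\{X\notin S\}\bigr].\label{eq:Q2}
\end{align}
This function is lower semicontinuous on the weakly compact set of actions, so best responses exist. If $\lambda=0$, we set $\phi=0$ and take $\delta_{\min S}$ as the best response.

\subsection{Proof of Lemma~\ref{lem:menu}}

\textbf{Combining $N$ experts.} Run exponential weights with $\eta=\eps/8$. In a given round, let expert $k$ propose $\alpha_k$ and incur the loss $\ell_k$. Let $\E$ and $\Var$ refer to an index $k$ drawn from the current weights. Play the mixture $\alpha=\E\alpha_k$, and let $z=\I\{y\in\{0,1\}\}$. We have $v_\alpha=\E v_{\alpha_k}+\Var\bar\alpha_k$ and, for a bit $y$, $(\bar\alpha-y)^2=\E(\bar\alpha_k-y)^2-\Var\bar\alpha_k$. Therefore
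\[
\ell(\alpha,y)=\E\ell_k-\eps z\Var\bar\alpha_k .
\]
The squared error in $\ell_k$ is $2$-Lipschitz in $\bar\alpha_k$, and the rest of $\ell_k$ lies in $[0,2T^{-1/2}]$. Hence $\Var\ell_k\le8z\Var\bar\alpha_k+2/T$. Since $\ell_k\in[0,3]$ and $e^x\le1+x+x^2$ for $x\le1$,
\[
-\eta^{-1}\ln\E e^{-\eta\ell_k}\ge\E\ell_k-\eta\Var\ell_k\ge\ell(\alpha,y)-1/T .
\]
The left side telescopes over the rounds to at most the loss of the best expert plus $\eta^{-1}\ln N$. So the regret to the best expert is at most $1+8\eps^{-1}\ln N$.

\textbf{The experts.} Let $B=\tau T\ge1$. We use the following $N=O(|S|B^2\ln T)$ experts.
\begin{enumerate}
\item The point masses at the two endpoints of $J$.
\item Follow the Leader, which plays the point mass at the point of $J$ nearest to the mean of the bits seen so far (any point of $J$ before the first bit).
\item A minimizer of $Q_{\lambda',\phi'}$ for every $\lambda'=(1+1/B)^j/T\le1$ and $\phi'=s+k\sqrt{\tau/\lambda'}/B$, where $s\in S$ and $j\ge0$, $|k|\le2B$ are integers.
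\end{enumerate}
Let $\lambda$ and $\phi$ be the empirical rate and bias of $\Gamma$, and let $Q^*=\min Q_{\lambda,\phi}$. We show that some expert has regret $O(\ln T)$. If $\lambda=0$ or $\phi\notin J$, an endpoint of $J$ is optimal. Otherwise $\lambda\ge1/T$ and $Q^*\le Q_{\lambda,\phi}(\delta_\phi)\le\tau$.

\textbf{Case 1:} $\lambda(\phi-s)^2\ge2\tau$ for all $s\in S$. By \eqref{eq:Q2}, $Q^*=\tau$, so the benchmark is the best total squared loss plus $B$. Follow the Leader pays at most $B$ in fees. It moves by at most $1/j$ on seeing the $j$th bit, so by the be-the-leader inequality \cite[Lemma 3.1]{CL} its regret for the squared loss is at most $\sum_{j\le T}2/j$.

\textbf{Case 2:} $\lambda(\phi-s)^2<2\tau$ for some $s\in S$. Then some pair in the third family satisfies $\lambda'\le\lambda\le(1+1/B)\lambda'$ and $|\phi-\phi'|\le\sqrt{\tau/\lambda'}/B$. By \eqref{eq:Q1}, at every action,
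\[
Q_{\lambda',\phi}\le Q_{\lambda,\phi}\le(1+1/B)Q_{\lambda',\phi},\qquad\bigl|\sqrt{Q_{\lambda',\phi}}-\sqrt{Q_{\lambda',\phi'}}\bigr|\le\sqrt\tau/B .
\]
So the minimizer $\alpha'$ of $Q_{\lambda',\phi'}$ has
\[
Q_{\lambda,\phi}(\alpha')\le(1+1/B)\bigl(\sqrt{Q^*}+2\sqrt\tau/B\bigr)^2\le Q^*+17\tau/B=Q^*+17/T,
\]
and its regret is at most $17$.\qed

\subsection{Proof of Theorem~\ref{thm:all3}}

\textbf{The construction.} Set
\[
\eps=\frac1{\ln T},\quad n=\Bigl\lfloor\frac{\ln T}{13\ln\ln T}\Bigr\rfloor,\quad L=\Bigl\lfloor\frac Tn\Bigr\rfloor,\quad\tau=\frac1{64\eps^2L},\quad h_i=\frac{T^{-1/4}}4\Bigl(\frac\eps{96}\Bigr)^{i-1},\quad\lambda_i=\frac\tau{h_i^2}.
\]
For large $T$ we have $1\le\tau T\le\ln^3T$ and $h_n\ge T^{-1/4-1/13-o(1)}\ge T^{-1/3}$. Hence $\lambda_i\le1$ for all $i\le n$.

Draw independent uniform signs $\xi_1,\dots,\xi_n$, and define
\[
c_1=\tfrac12,\qquad c_{i+1}=c_i+\xi_i(h_i+2h_{i+1}),\qquad u_i=c_i+\xi_ih_i,\qquad S=\{c_i\pm h_i:i\le n\}.
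\]
The intervals $J_i=[c_i-2h_i,c_i+2h_i]$ are nested, and $J_{i+1}$ meets $[c_i-h_i,c_i+h_i]$ only at their common endpoint $u_i$. It follows that $S$ has no point in $(c_i-h_i,c_i+h_i)$, that $|u_n-u_i|\le4h_{i+1}$, and that $|J|\le|J_1|=T^{-1/4}$. By Lemma~\ref{lem:menu}, the menu loss has $V_T(\ell)=O(\ln T\ln\ln T)$ for every choice of signs.

The sequence consists of $n$ blocks of length $L$, followed by blanks. Given the signs, the symbols are independent, and those of block $i$ have rate $\lambda_i$ and bias $\phi_i=c_i+\xi_i\eps h_i$. Fix a round of block $i$. Let $\lambda$ and $\phi$ be the rate and bias of the forecast, let $\alpha$ be the best response to it, and put $d=\xi_i(\bar\alpha-c_i)$.

\textbf{The forecast is often on the wrong side.} Condition on $\xi_1,\dots,\xi_{i-1}$, which determine $c_i$. For $p,q\in[\frac14,\frac34]$ we have $KL(Ber(p)\|Ber(q))\le\frac{16}3(p-q)^2$. So the laws of the history under $\xi_i=1$ and $\xi_i=-1$ have divergence at most $L\lambda_i\cdot\frac{16}3(2\eps h_i)^2=\frac13$. By Fact~\ref{fact:test}, the event $\xi_i(\phi-c_i)\le0$ has probability at least $\frac14$.

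\textbf{On this event $d\le0$.} If $\lambda=0$, then $\phi$ and $\bar\alpha$ are both less than $c_i$, and the claim holds. Let $\lambda>0$. At bias $c_i$, the expectation in \eqref{eq:Q2} is minimized either by $\delta_{c_i}$ or by the uniform distribution on $c_i\pm h_i$. Both have mean $c_i$, so every minimizer $\alpha_0$ of $Q_{\lambda,c_i}$ has mean $c_i$. This settles the case $\phi=c_i$. Otherwise, add the inequalities $Q_{\lambda,\phi}(\alpha)\le Q_{\lambda,\phi}(\alpha_0)$ and $Q_{\lambda,c_i}(\alpha_0)\le Q_{\lambda,c_i}(\alpha)$. By \eqref{eq:Q1} this gives $(\phi-c_i)(\bar\alpha-c_i)\ge0$, so $d\le0$.

\textbf{The cost of the wrong side.} Every $s\in S$ has $\lambda_i(s-c_i)^2\ge\tau$. By \eqref{eq:Q2},
\[
Q_{\lambda_i,c_i}(\alpha)-Q_{\lambda_i,c_i}(\delta_{u_i})\ge\lambda_i\eps d^2+(1-\eps)\tau-\tau=\lambda_i\eps(d^2-h_i^2).
\]
By \eqref{eq:Q1}, moving the bias from $c_i$ to $\phi_i$ adds $2\lambda_i\eps h_i(h_i-d)$ to this difference. Hence
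\[
Q_{\lambda_i,\phi_i}(\alpha)-Q_{\lambda_i,\phi_i}(\delta_{u_i})\ge\lambda_i\eps(h_i-d)^2 .
\]
The right side is always nonnegative, and it is at least $\eps\tau$ when $d\le0$. So in this round the forecaster loses at least $\eps\tau/4$ more than $\delta_{u_i}$ in expectation.

\textbf{One comparator for all blocks.} The fixed action $\delta_{u_n}$ pays no fee, and
\[
Q_{\lambda_i,\phi_i}(\delta_{u_n})-Q_{\lambda_i,\phi_i}(\delta_{u_i})\le\lambda_i\cdot4h_{i+1}(2h_i+4h_{i+1})\le12\lambda_ih_ih_{i+1}=\eps\tau/8 .
\]
It loses nothing on the final blanks. Averaged over the signs and the sequence, the regret of the forecaster is therefore at least
\[
nL\cdot\frac{\eps\tau}8=\frac n{512\,\eps}=\Omega\left(\frac{\ln^2T}{\ln\ln T}\right).
\]
Some choice of signs and some sequence attain this average.\qed

\end{document}
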